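# Provably Small Prediction Sets under Attack: Robust Conformal Prediction by List Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust conformal prediction certifies that a prediction set still contains the true label after an attack. It does not certify that the set stays small. Suppose that on most clean examples, Randomized Smoothed Conformal Prediction (RSCP) certifies the true label at $\ell_2$ radius $R$ with at most $m$ of the $K$ labels. We show that an attack of any radius above $R/2$ can still force RSCP, and every other label-wise smoothing rule with coverage $1-\alpha$, to return $(1-\alpha)K$ labels on average. To address this, we propose a black-box list decoder in which the labels compete across Monte Carlo samples. It has finite-sample robust coverage at radius $(1-\eta)R$ against attackers who do not see the test-time noise. Under the hypothesis above, with high probability over calibration, it returns at most $\lceil Fm\rceil$ labels on **every** input. The factor $F$ depends only on $\eta$, the RSCP threshold and the ratio of $R$ to the noise level. For fixed values of these, the decoder uses $O(\log K)$ model evaluations in any dimension. The radius is optimal: at radius $R$, no predictor has such a bound independent of $K$. Smoothing is essential, since for general Lipschitz scores the corresponding limit is exactly $R/\sqrt2$. For noise-averaged Lipschitz scores we obtain $F=\eta^{-1-o(1)}$, against a lower bound of order $1/\eta$.

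## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a classifier into a set predictor $C$ such that, for i.i.d. data,

$$\mathbb P[y_{n+1}\in C(x_{n+1})]\ge 1-\alpha. \tag{1}$$

An attacker who moves the test input breaks (1). Gendler et al. (2022) introduced RSCP to restore it in the form

$$\mathbb P[y_{n+1}\in C(\tilde x_{n+1})]\ge 1-\alpha\qquad\text{whenever }\|\tilde x_{n+1}-x_{n+1}\|_2\le\epsilon. \tag{2}$$

The full label set satisfies (2), so the guarantee is useful only when the sets are small. Yan, Romano and Weng (2024) made (2) rigorous under Monte Carlo sampling with RSCP+, and observed that the resulting sets are often trivial. They reduced the size by a post-training transformation (PTT) and by robust conformal training (RCT). Later certificates reduced it further (Zargarbashi et al., 2024; 2025; Zargarbashi & Bojchevski, 2025).

In these methods, coverage under attack is proved, while size is measured on clean data or under a chosen attack. This leaves two challenges. (1) *The size has no guarantee.* An attacker may be able to bring the trivial sets back. (2) *The evident guarantee costs half of the radius.* By the triangle inequality, small clean sets at radius $R$ control the attacked sets only up to radius $R/2$.

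In this paper we show that the clean efficiency of RSCP, with any base score, can be turned into a worst-case guarantee at almost the full radius. Our contributions are as follows.

1. We show that the loss at $R/2$ is real for all label-wise smoothing rules. We then propose List-Decoded Conformal Prediction (LDCP), which satisfies (2) with finitely many samples and whose size the attacker cannot influence (Sec. 3).
2. We prove that if RSCP certifies enough clean examples at radius $R$ with at most $m$ labels, then LDCP needs at most $\lceil Fm\rceil$ labels at radius $(1-\eta)R$ (Theorem 6). The factor $F$ is independent of the number of labels, the dimension, the model and the distribution. Our bound on it is exponential in $1/\eta$ for arbitrary base scores, and nearly linear in $1/\eta$ for noise-averaged Lipschitz scores (Theorem 4).
3. We determine three sharp thresholds, shown in Table 1. They parallel the unique-decoding radius, the Johnson radius and the minimum distance of a code.

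| Clean certificate at radius $R$ | Predictor | Size bound independent of $K$ | No such bound |
|---|---|---|---|
| RSCP score | label-wise rule | $\epsilon\le R/2$ | $\epsilon>R/2$ (Prop. 1) |
| any Lipschitz score | any | $\epsilon<R/\sqrt2$ (Prop. 8) | $\epsilon>R/\sqrt2$ (Thm. 7) |
| RSCP score | any; attained by LDCP | $\epsilon<R$ (Thm. 6) | $\epsilon\ge R$ (Thm. 7) |

*Table 1: Attack radii at which clean sets of size $m$ imply covering sets of size $O(m)$ under attack.*

## 2 Background and related works

### 2.1 Conformal prediction

Let $(x_i,y_i)_{i\le n+1}$ be i.i.d. copies of $(X,Y)\in\mathbb R^d\times[K]$. The first $n$ form the calibration set. Let $\Lambda_i$ be a score computed from $(x_i,y_i)$, possibly with independent randomness. If $\Lambda_{(j)}$ is the $j$-th smallest calibration score and $j=\lceil q(n+1)\rceil\le n$, then

$$\mathbb P[\Lambda_{n+1}\le\Lambda_{(j)}]\ge q. \tag{3}$$

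See Vovk et al. (2005), or Appendix A.2 of Yan et al. (2024) for randomized scores.

The attacker may know the model, the clean test pair, the calibration data and the calibration noise. As for RSCP+, the test-time noise is drawn after $\tilde x_{n+1}$ is chosen. All functions are measurable, and all hyperparameters are fixed independently of the calibration set, for example on a holdout set.

### 2.2 Randomized smoothed conformal prediction

Let $u(x,k)$ be a non-conformity score that is 1-Lipschitz in $x$, and let $t$ be a threshold. The robust set of radius $R$ is

$$C_R(x)=\{k\in[K]:u(x,k)\le t+R\}.$$

If $u(x,y)\le t$, then $y\in C_R(\tilde x)$ for all $\tilde x$ within distance $R$ of $x$.

RSCP builds such a score from any base score $S:\mathbb R^d\times[K]\to[0,1]$. With $\delta\sim\mathcal N(0,\sigma^2I_d)$ and $\Phi$ the standard Gaussian cdf, put

$$\tilde S(x,k)=\Phi^{-1}\big(\mathbb E\,S(x+\delta,k)\big).$$

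Then $\sigma\tilde S(\cdot,k)$ is 1-Lipschitz (Cohen et al., 2019; Salman et al., 2019), unless it is identically $+\infty$ or $-\infty$. RSCP with threshold $\tau$ is the case $u=\sigma\tilde S$, $t=\sigma\tau$. PTT and RCT change only $S$, so our results apply to both.

**Definition.** A pair $(x,y)$ is *$m$-isolated* for the score $u$, threshold $t$ and radius $R$ if $u(x,y)\le t$ and $|C_R(x)|\le m$.

This condition concerns the clean input only. For $\epsilon\le R/2$ and $\|\tilde x-x\|\le\epsilon$, it gives $y\in C_\epsilon(\tilde x)\subseteq C_R(x)$.

We also use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5). If $Z$ is standard Gaussian and $f$ is $\ell$-Lipschitz, then

$$\mathbb E\,e^{s(f(Z)-\mathbb Ef(Z))}\le e^{s^2\ell^2/2}\qquad\text{for all }s\in\mathbb R. \tag{4}$$

### 2.3 Set size under attack

Bao et al. (2025) study attacks that enlarge conformal sets and train against them. Jia et al. (2020) certify top-$k$ predictions of smoothed classifiers, using the fact that class probabilities sum to one. The same fact limits RSCP sets: if $\sum_k(1-S(z,k))\le s_0$ for all $z$, then $|C_\epsilon|\le s_0/\Phi(-\tau-\epsilon/\sigma)$. This bound does not involve the clean size $m$, and $s_0$ can be of order $K$ after PTT. We assume no normalization.

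Tramèr (2022) showed that detecting attacks at radius $R$ implies classifying them at radius $R/2$, by a reduction that is not efficient. Our question is a set-valued version of his. Appendix B discusses further related work.

## 3 Challenge 1: size guarantee

In this section, we first show that existing smoothing methods can lose all their efficiency under attack. We then construct a predictor with a certified size.

Call a rule *label-wise* if, given the calibration, the probability that it includes each label depends on $\tilde x$ only through the $K$ marginal laws of $S(\tilde x+\delta,1),\dots,S(\tilde x+\delta,K)$. RSCP, RSCP+ and the three later methods cited in Sec. 1 are label-wise, with exact or Monte Carlo scores.

**Proposition 1.** *Let $\sigma>0$, $\epsilon>R/2$ and $K\ge2$. There are a distribution on $\mathbb R^2\times[K]$, a base score and a threshold for which every clean pair is 1-isolated for RSCP at radius $R$. Yet under one attack of radius $\epsilon$, every label-wise rule satisfying (2) has expected size at least $(1-\alpha)K$.*

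*Proof.* Let $Y$ be uniform and $X=(-\epsilon,YD)$, where $D$ is large. Put $S(z,k)=\mathbf 1\{z_1>0\}$ if $|z_2-kD|<D/2$, and $S(z,k)=\mathbf 1\{z_1\le0\}$ otherwise. Let $\omega=2\Phi(-D/(2\sigma))$ and define $\tau$ by

$$\Phi(\tau)=(1-\omega)\Phi(-\epsilon/\sigma)+\omega\Phi(\epsilon/\sigma).$$

Then $\tilde S(X,Y)=\tau$ and $\tilde S(X,k)\ge-\tau$ for $k\ne Y$. As $D\to\infty$, we have $-2\tau\to2\epsilon/\sigma>R/\sigma$. So every pair is 1-isolated for large $D$.

Move $X$ to $(0,YD)$. There every base score has the Bernoulli$(1/2)$ law, whatever $Y$ is. Hence the probability $q_k$ of including label $k$ does not depend on $Y$. The coverage is $K^{-1}\sum_kq_k$ and the expected size is $\sum_kq_k$. $\square$

The attack lowers the standing of the true label and raises that of all other labels at once. To undo the second effect, we compare the labels *within each noisy sample*.

An *evidence function* is a map $g:\mathbb R^d\times[K]\to[1,B]$, where larger values favor the label. It may use its own independent randomness. Write $G(x)$ for the random vector $(g(x+\delta,k))_{k\le K}$. For $L\in[K]$, let

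$$\mathcal W_L=\Big\{w\in[0,1/L]^K:\sum_kw_k=1\Big\},\qquad \operatorname{top}_L(v)=\max_{w\in\mathcal W_L}\langle w,v\rangle .$$

Thus $\operatorname{top}_L(v)$ is the average of the $L$ largest entries of $v$. Define the *margin*

$$M_L(x,y)=\mathbb E\log G_y(x)-\log\operatorname{top}_L\big(\mathbb E\,G(x)\big). \tag{5}$$

It is nondecreasing in $L$. Fix $\gamma\in(0,1]$ and $\beta\in(0,\alpha/2)$, and set

$$\kappa=\frac{\epsilon^2}{2\sigma^2},\qquad\theta=\frac{\gamma}{8B},\qquad N=\Big\lceil\frac{32B}{\gamma^2}\log\frac{4K}{\beta}\Big\rceil. \tag{6}$$

> **Algorithm: the decoder $D_L(\tilde x)$.** Start with $W_k=1$ for all $k$. Repeat $N$ times:
>
> 1. Set $w_k=\min\{1/L,\ aW_k\}$, with $a>0$ chosen so that $\sum_kw_k=1$.
> 2. Draw a fresh copy $G$ of $G(\tilde x)$.
> 3. Multiply each $W_k$ by $f_k=1-\theta+\theta\,G_k/\langle w,G\rangle$.
>
> Output the $L$ labels with the largest $W_k$, breaking ties arbitrarily.

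Labels that have done well receive more weight in $w$, which raises the bar for all labels. The cap $1/L$ prevents a few plausible labels from raising it too far. Step 1 is the capping of Warmuth & Kuzmin (2008), and step 3 is the Soft-Bayes update of Orseau et al. (2017).

**Theorem 2.** *If $M_L(x,y)\ge\kappa+\gamma$, then $\mathbb P[y\notin D_L(\tilde x)]\le\beta$ for every $\tilde x$ with $\|\tilde x-x\|\le\epsilon$.*

*Proof of Theorem 2.* We show that a label outside the output has $W_y\le K$, while the true label has $W_y>K$ with high probability.

**Step 1: labels outside the output.** Let

$$\Psi(W)=\max_{v\in\mathcal W_L}\sum_kv_k\log(W_k/v_k).$$

Initially $\Psi=\log K$. Consider one round and any $v\in\mathcal W_L$. The number $\log(aW_k/w_k)$ is nonnegative, and it is positive only if $w_k=1/L\ge v_k$. Since $v$ and $w$ both sum to one,

$$\sum_kv_k\log\frac{W_k}{w_k}\le\sum_kw_k\log\frac{W_k}{w_k}\le\Psi(W).$$

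By Jensen's inequality and $\sum_kw_kf_k=1$,

$$\sum_kv_k\log\frac{W_kf_k}{v_k}=\sum_kv_k\log\frac{W_k}{w_k}+\sum_kv_k\log\frac{w_kf_k}{v_k}\le\Psi(W).$$

So $\Psi$ never increases. If $y$ is not output, take $v$ uniform on the output. This gives $\log(LW_y)\le\log K$, so $W_y\le K$.

**Step 2: the true label is favored in every round.** Condition on the past, which fixes $w\in\mathcal W_L$, and let $E=G_y/\langle w,G\rangle\in(0,B]$. Write $\mathbb E_x$ and $\mathbb E_{\tilde x}$ for expectations with the noise centered at $x$ and at $\tilde x$. Jensen's inequality gives

$$\mathbb E_x\log E\ge\mathbb E_x\log G_y-\log\langle w,\mathbb E_xG\rangle\ge M_L(x,y).$$

Let $\varrho$ be the density of $\mathcal N(\tilde x,\sigma^2I)$ with respect to $\mathcal N(x,\sigma^2I)$. Then $\mathbb E_x\log\varrho=-\|\tilde x-x\|^2/(2\sigma^2)\ge-\kappa$. Hence

$$\mu:=\mathbb E_{\tilde x}E=\mathbb E_x[E\varrho]\ge\exp\big(M_L(x,y)-\kappa\big)\ge1+\gamma .$$

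**Step 3: concentration.** We have $\mathbb E_{\tilde x}(E-1)^2\le B\mu$ and $\mu-1\ge\gamma\mu/2$. Also $1/(1+s)\le1-s+2s^2$ for $s\ge-1/2$. Taking $s=\theta(E-1)$,

$$\mathbb E_{\tilde x}[1/f_y]\le1-\frac{\theta\gamma\mu}2+2\theta^2B\mu=1-\frac{\theta\gamma\mu}4\le1-\frac{\gamma^2}{32B}.$$

After $N$ rounds, $\mathbb E[1/W_y]\le e^{-N\gamma^2/(32B)}\le\beta/K$. Markov's inequality gives $\mathbb P[W_y\le K]\le\beta$, and Step 1 completes the proof. $\square$

**Remark.** The proof uses the noise only through its Kullback–Leibler divergence. It holds for any smoothing scheme and threat model in which the divergence of the clean noisy law from the attacked one is at most $\kappa$.

We now calibrate the list size. Let $\hat M_L(x,y)$ be (5) with both expectations replaced by averages over $N$ copies of $G(x)$. Following the idea of Yan et al. (2024), we use the Monte Carlo quantity itself as the score:

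$$\Lambda(x,y)=\min\{L\in[K]:\hat M_L(x,y)\ge\kappa+2\gamma\},$$

with $\Lambda=K$ if there is no such $L$. Let $\hat L$ be the $j$-th smallest calibration score, where $j=\lceil(1-\alpha+2\beta)(n+1)\rceil$. Set $\hat L=K$ if $j>n$. **LDCP** outputs $D_{\hat L}(\tilde x)$.

**Corollary 3 (Guarantees for LDCP).** *For every evidence function and every distribution:*

*(a) LDCP satisfies (2).*

*(b) It outputs exactly $\hat L$ labels, for every input and every draw of the test-time noise.*

*(c) If $\mathbb P[M_L(X,Y)\ge\kappa+3\gamma]\ge1-\alpha+3\beta+2/n+\Delta$ for some $L\in[K]$ and $\Delta>0$, then $\hat L\le L$ with probability at least $1-e^{-2n\Delta^2}$.*

*Proof of Corollary 3.* Part (b) holds by construction. By Lemma A.1, for each pair, $|\hat M_L-M_L|\le\gamma$ holds for all $L$ at once with probability at least $1-\beta$.

For (a), compute a score for the clean test pair with independent noise. By (3), it is at most $\hat L$ with probability at least $1-\alpha+2\beta$. Since $\hat M_L$ is nondecreasing in $L$, with probability at least $1-\alpha+\beta$ either $\hat L=K$ or $M_{\hat L}(x_{n+1},y_{n+1})\ge\kappa+\gamma$. In the first case all labels are output. In the second, apply Theorem 2 conditionally on everything except the test-time noise.

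For (c), the calibration scores are independent. Each is at most $L$ with probability at least $1-\alpha+2\beta+2/n+\Delta\ge j/n+\Delta$. Hoeffding's inequality gives the claim. $\square$

**Remark.** LDCP can be combined with RSCP+ so as to keep small sets on easy inputs. Fix an RSCP+ threshold, and give score $\infty$ to pairs whose RSCP+ score exceeds it. Calibrate at level $1-\alpha+4\beta$, with $\hat L=\infty$ if the quantile index exceeds $n$. Output $[K]$ if $\hat L=\infty$, and otherwise the intersection of the two sets. Theorem 1 of Yan et al. (2024) adds $2\beta$ to the union bound above, so (2) still holds.

## 4 Challenge 2: keeping the radius

Corollary 3 is valid for any evidence function. It remains to find one whose margin is large whenever the clean robust set is small.

### 4.1 Noise-averaged Lipschitz scores

**Intuition.** The change of measure in Step 2 is tight when the evidence ratio is a Gaussian likelihood ratio, which is the exponential of a linear function. By (4), a Lipschitz score fluctuates no more than a linear one.

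**Key idea.** We exponentiate the score and then clip it. Clipping limits the influence of the $m$ plausible labels on $\operatorname{top}_L$.

Let $u$ be 1-Lipschitz, for example a Lipschitz network. Its noise average $\bar u(x,k)=\mathbb E\,u(x+\delta,k)$ is also 1-Lipschitz. For $0<\epsilon<R$, set

$$r=\frac\epsilon\sigma,\qquad\gamma=\frac17\min\Big\{1,\frac{\epsilon(R-\epsilon)}{\sigma^2}\Big\},\qquad c=\sqrt{2\log\frac{1+r}\gamma},$$

$$b=\frac{r^2}2+7\gamma+\log\frac1\gamma,\qquad F=e^{rc+b}. \tag{7}$$

With $v(z,k)=(t-u(z,k))/\sigma$, define

$$\log g(z,k)=\min\big\{\max\{r\,v(z,k)+b,\ 0\},\ \log F\big\}. \tag{8}$$

This is an evidence function with $B=F$.

**Theorem 4.** *If $(x,y)$ is $m$-isolated for $\bar u$ at threshold $t$ and radius $R$, and $Fm\le L\le K$, then $M_L(x,y)\ge\kappa+4\gamma$.*

*Proof of Theorem 4.* Each $v(x+\delta,k)$ is a 1-Lipschitz function of a standard Gaussian vector. If $k\notin C_R(x)$, its mean is below $-R/\sigma$. By (4),

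$$\mathbb E\,e^{rv(x+\delta,k)}\le\exp\Big(\frac{r^2}2-\frac{rR}\sigma\Big)=\exp\Big(-\frac{r^2}2-\frac{\epsilon(R-\epsilon)}{\sigma^2}\Big)\le e^{-r^2/2-7\gamma}.$$

Since $g\le1+e^{rv+b}$, such labels have $\mathbb EG_k(x)\le1+1/\gamma$. There are at most $m$ other labels, and each has $\mathbb EG_k(x)\le F$. Therefore

$$\operatorname{top}_L(\mathbb EG(x))\le1+\frac1\gamma+\frac{mF}L\le\frac{e^{2\gamma}}\gamma .$$

For the true label, $v(x+\delta,y)$ has nonnegative mean. Let $\xi$ be its centered version. By (4), $\mathbb P[\xi>s]\le e^{-s^2/2}$ for $s\ge0$. Since $c\ge1$,

$$\mathbb E\min\{v(x+\delta,y),c\}\ge\mathbb E\min\{\xi,c\}=-\mathbb E(\xi-c)_+\ge-e^{-c^2/2}=-\frac\gamma{1+r}.$$

As $\log g\ge b+r\min\{v,c\}$, we get $\mathbb E\log G_y(x)\ge b-\gamma$. Subtracting the two bounds gives $M_L(x,y)\ge r^2/2+4\gamma=\kappa+4\gamma$. $\square$

Write $\epsilon=(1-\eta)R$. Then (7) gives

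$$F=\eta^{-1-o(1)}\quad(\eta\to0,\ R/\sigma\text{ fixed}),\qquad\log F\sim\frac{\epsilon^2}{2\sigma^2}\quad(R/\sigma\to\infty,\ \eta\text{ fixed}). \tag{9}$$

### 4.2 Arbitrary base scores

A base score need not be Lipschitz. We therefore split the RSCP noise in two. The larger part makes the score Lipschitz, and the smaller part drives the decoder. The next lemma, proved in Appendix A.2, shows that moving a small part of the noise outside $\Phi^{-1}$ changes the score only slightly.

**Lemma 5.** *Let $\lambda\in(0,1]$ and $\mu\in\mathbb R$. Suppose $\mathbb E\xi=0$ and $\mathbb Ee^{s\xi}\le e^{\lambda s^2/2}$ for all $s$. Then*

$$\big|\Phi^{-1}\big(\mathbb E\,\Phi(\mu+\xi)\big)-\mu\big|\le\lambda(1+|\mu|).$$

We can now state the main result. One evaluation of $S$ returns the scores of all $K$ labels at one input.

**Theorem 6.** *Fix $\tau\in\mathbb R$, $\sigma,R>0$ and $\eta\in(0,1/2]$. Let $\epsilon=(1-\eta)R$ and $r_0=R/\sigma$. There are $F$ and $N_0$, depending only on $(\tau,r_0,\eta)$, with*

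$$F\le\frac{C}{\eta^2}\exp\Big(\frac{18\,r_0(1+|\tau|+r_0)}\eta\Big)$$

*for an absolute constant $C$, such that the following holds. For every $d$, $K$, base score $S$ and $0<2\beta<\alpha<1$, there is an instance of LDCP that uses at most $N_0\log(4K/\beta)$ evaluations of $S$ per input. For every distribution:*

*(a) it satisfies (2) at radius $\epsilon$;*

*(b) it outputs exactly $\hat L$ labels on every input;*

*(c) if, for some $m\ge1$ and $\Delta>0$, RSCP with threshold $\tau$ satisfies*

$$\mathbb P\big[\tilde S(X,Y)\le\tau\ \text{ and }\ |C_R(X)|\le m\big]\ge1-\alpha+3\beta+\frac2n+\Delta,$$

*then $\hat L\le\lceil Fm\rceil$ with probability at least $1-e^{-2n\Delta^2}$.*

*The procedure does not need to know $m$.*

*Proof of Theorem 6.* **Step 1: split the noise.** Put

$$T=1+|\tau|+r_0,\quad\zeta=\frac{\eta r_0}8,\quad\lambda=\min\Big\{\frac\zeta T,\ r_0^2\Big\},\quad\sigma_1^2=\frac{\lambda\sigma^2}{1+\lambda},\quad\sigma_2^2=\frac{\sigma^2}{1+\lambda}.$$

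Note that $\lambda\le\eta/8$. Let $\delta_i\sim\mathcal N(0,\sigma_i^2I)$ be independent, and define

$$q(z,k)=\mathbb E\,S(z+\delta_2,k),\qquad u(z,k)=\sigma_2\Phi^{-1}(q(z,k)).$$

The score $u$ is 1-Lipschitz. We run LDCP with noise level $\sigma_1$, so from now on $\kappa=\epsilon^2/(2\sigma_1^2)$.

A label with $u\equiv-\infty$ lies in $C_R(x)$ and has $g\equiv F$ in (8). A label with $u\equiv+\infty$ has $g\equiv1$. Both satisfy the bounds needed in the proof of Theorem 4, so we need only consider finite scores.

**Step 2: isolation is preserved.** Let $V_k=u(x+\delta_1,k)/\sigma_2$ and $\mu_k=\mathbb EV_k$. Then $\mathbb E\,\Phi(V_k)=\Phi(\tilde S(x,k))$, and $V_k$ is a $\sqrt\lambda$-Lipschitz function of a standard Gaussian vector. By (4) and Lemma 5,

$$|\tilde S(x,k)-\mu_k|\le\lambda(1+|\mu_k|).$$

The maps $\mu\mapsto\mu\pm\lambda(1+|\mu|)$ are strictly increasing, and $\lambda(1+|\mu|)\le\zeta$ on $[\tau,\tau+r_0]$. Hence

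$$\tilde S(x,k)\le\tau\ \Longrightarrow\ \mu_k\le\tau+\zeta,\qquad\tilde S(x,k)>\tau+r_0\ \Longrightarrow\ \mu_k>\tau+r_0-\zeta .$$

Moreover,

$$\sigma_2(r_0-2\zeta)=\frac{(1-\eta/4)R}{\sqrt{1+\lambda}}\ge(1-\eta/2)R=:R'.$$

So a pair that is $m$-isolated for RSCP is also $m$-isolated for $\bar u(x,k)=\sigma_2\mu_k$, at threshold $\sigma_2(\tau+\zeta)$ and radius $R'$.

**Step 3: apply Theorem 4.** Use (7) and (8) with noise $\sigma_1$, this threshold and radius $R'$. Every such pair has margin at least $\kappa+4\gamma$ for $Fm\le L\le K$. The parameters satisfy

$$r^2=\frac{\epsilon^2}{\sigma_1^2}\le\frac{2r_0^2}\lambda\le2+\frac{16r_0T}\eta,\qquad\frac{\epsilon(R'-\epsilon)}{\sigma_1^2}\ge\frac{\eta r_0^2}{4\lambda}\ge\frac\eta4 .$$

Thus $\gamma\ge\eta/28$. Using $rc\le(r^2+c^2)/2$ and $1+r\le2e^{r^2/8}$,

$$F\le e(1+r)\gamma^{-2}e^{r^2}\le2e\,\gamma^{-2}e^{9r^2/8},$$

which gives the stated bound.

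**Step 4: make the evidence computable.** We have $\log g(z,k)=\psi(q(z,k))$ for a continuous $\psi:[0,1]\to[0,\log F]$ that depends only on $(\tau,r_0,\eta)$. Let $\hat q$ be the average of $N'$ independent copies of $S(z+\delta_2,k)$, and put $\hat g=e^{\psi(\hat q)}$. By uniform continuity and Chebyshev's inequality, some $N'=N'(\tau,r_0,\eta)$ ensures

$$\mathbb E\,|\log\hat g(z,k)-\log g(z,k)|\le\frac\gamma{2F}\qquad\text{for all }z,k.$$

The exponential is $F$-Lipschitz on $[0,\log F]$, so $\mathbb E\hat g\le g+\gamma/2\le e^{\gamma/2}g$. Replacing $g$ by $\hat g$ therefore lowers the margin by at most $\gamma$. It remains at least $\kappa+3\gamma$.

Now apply Corollary 3 to the randomized evidence $\hat g$, with $L=\lceil Fm\rceil$. If $L>K$, part (c) is immediate. The cost is $NN'$ evaluations, with $N$ as in (6). $\square$

**Remark.** A cheaper version avoids splitting the noise. Let $p=\Phi(-\tau)$ and $q=\Phi(-\tau-R/\sigma)$, and take $g$ proportional to $\frac pq(1-S)+\frac{1-p}{1-q}S$. At an $m$-isolated pair, this expression has mean at most one for labels outside $C_R(x)$. By concavity, its expected logarithm for the true label is at least the binary divergence $\mathrm{kl}(p\|q)$. Hence

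$$M_L\ge\mathrm{kl}(p\|q)-\log\Big(1+\frac{mp}{Lq}\Big),$$

which certifies lists of size $O(m)$ at every radius below $\sigma\sqrt{2\,\mathrm{kl}(p\|q)}$. For $\tau=0$ and small $R/\sigma$, this radius is about $\sqrt{2/\pi}\,R\approx0.8R$.

## 5 Optimality

In this section, we give lower bounds that hold for all predictors, including randomized ones that know the distribution and have unlimited computation.

**Theorem 7.** *Let $m\ge1$, $J\ge2$, $K=Jm$ and $\epsilon,R>0$. In each case below, there are a distribution and a score for which every clean pair is $m$-isolated at radius $R$. Yet under one attack of radius $\epsilon$, every predictor satisfying (2) has expected size at least $(1-\alpha)Jm$.*

*(a) $J(R-\epsilon)<R$. The score is affine in $x$, so it equals its own noise average. It is also an RSCP score, for any prescribed $\sigma>0$ and $\tau$.*

*(b) $\epsilon\le R$ and $\sigma\sqrt{2\log J}<\epsilon-\sqrt{R^2-\epsilon^2}$. The score is the noise average of a 1-Lipschitz score. The case $\sigma=0$ is allowed.*

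*Proof of Theorem 7.* Split the labels into $J$ groups of size $m$. Let $Y$ be uniform, and let $X=x_j$ when $Y$ is in group $j$, where $\|x_j\|=\epsilon$. The attack sends every input to the origin. The output $C(0)$ is then independent of $Y$, so the coverage equals $\mathbb E|C(0)|/K$. It remains to choose the points and the score.

(a) Let the $x_j$ form a centered regular simplex, so that $\langle x_i,x_j\rangle=-\epsilon^2/(J-1)$ for $i\ne j$. For $k$ in group $j$, put

$$S(z,k)=\mathbf 1\{\langle x_j,z\rangle/\epsilon<\epsilon+\sigma\tau\}.$$

Then $\sigma\tilde S(x,k)=\sigma\tau+\epsilon-\langle x_j,x\rangle/\epsilon$. This equals $\sigma\tau$ at $x_j$. At every other $x_i$ it equals $\sigma\tau+\epsilon J/(J-1)>\sigma\tau+R$.

(b) Let $x_j=\epsilon e_j\in\mathbb R^J$. Put $h=\epsilon-\sigma\sqrt{2\log J}$ and $H=\sqrt{\epsilon^2+h^2}$, so that $h>0$ and $H>R$. For $k$ in group $j$, define

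$$u(z,k)=\frac{h\max_{i\ne j}z_i-\epsilon z_j}{H}.$$

This is 1-Lipschitz by the Cauchy–Schwarz inequality. The expected maximum of $J-1$ standard Gaussians is at most $\sqrt{2\log J}$. So $t:=\bar u(x_j,k)$, which does not depend on $j$, satisfies

$$t\le\frac{h\sigma\sqrt{2\log J}-\epsilon^2}{H}.$$

For $i\ne j$ we have $\bar u(x_i,k)\ge h\epsilon/H\ge t+H>t+R$. $\square$

Without noise, the threshold in (b) is matched by the classical packing argument of Rankin (1955) and Johnson (1962).

**Proposition 8.** *Let $u$ be any 1-Lipschitz score and $0<\epsilon<R/\sqrt2$. Let $C(z)$ consist of the labels $y$ for which some $x$ within distance $\epsilon$ of $z$ makes $(x,y)$ $m$-isolated. Then $C$ covers every attack on an $m$-isolated pair, and $|C(z)|\le mR^2/(R^2-2\epsilon^2)$ for all $z$.*

*Proof.* Coverage holds by definition. Pick a label in $C(z)$ with witness $x_1$, and remove the at most $m$ labels of $C_R(x_1)$. A remaining label $y$ with witness $x$ has $u(x,y)\le t$ and $u(x_1,y)>t+R$, so $\|x-x_1\|>R$. Repeat until no label remains. This yields $J\ge|C(z)|/m$ points within distance $\epsilon$ of $z$, pairwise more than $R$ apart. Then

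$$J(J-1)R^2\le\sum_{i,j}\|x_i-x_j\|^2\le2J\sum_i\|x_i-z\|^2\le2J^2\epsilon^2,$$

so $J\le R^2/(R^2-2\epsilon^2)$. $\square$

### 5.1 Discussion

**Can the radius be increased?** No. For $\epsilon\ge R$, Theorem 7(a) holds for every $J$. For $\epsilon=(1-\eta)R$ it holds for every $J<1/\eta$, so the size factor must be at least of order $1/\eta$. This matches the first part of (9) up to $\eta^{-o(1)}$.

**Is the noise needed?** Yes. With $\sigma=0$, Theorem 7(b) holds for every $J$ once $\epsilon>R/\sqrt2$. With $\sigma>0$ and $R/\sigma\to\infty$, it forces the logarithm of the size factor to be at least $(1-O(\sqrt\eta))\,\epsilon^2/(2\sigma^2)$. So the constant in the second part of (9) is sharp as $\eta\to0$.

**What about the average clean size?** Suppose $\mathbb P[\tilde S(X,Y)\le\tau]\ge1-\alpha_0$ and $\mathbb E|C_R(X)|=s$. By Markov's inequality, a pair is $\lceil s/\Delta\rceil$-isolated with probability at least $1-\alpha_0-\Delta$. Theorem 6 then applies with $m=\lceil s/\Delta\rceil$.

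The factor $1/\Delta$ is necessary once $\epsilon>R/2$. For $\Delta\le1/2$, put one label of mass $1-2\Delta$ at $-\epsilon\in\mathbb R$. Put $\lceil1/\Delta\rceil$ equally likely labels of total mass $2\Delta$ at $+\epsilon$. With half-line base scores, RSCP has full coverage and average clean size at most 4. If all inputs are moved to the origin, coverage $1-\Delta$ requires expected size at least $1/(2\Delta)$.

## 6 Conclusion

This paper studies whether robust prediction sets can be kept small under attack. Label-wise smoothing rules can guarantee this only up to half of the certified radius, and general Lipschitz certificates only up to a $1/\sqrt2$ fraction. For Gaussian smoothing, LDCP guarantees it at every radius below the certified one, with a size factor independent of the number of labels and the dimension. No predictor can go further.

Our results are theoretical. The constants are large, and we have not tested LDCP empirically. For arbitrary base scores, the best size factor lies between order $1/\eta$ and $e^{O(1/\eta)}$. For Lipschitz scores, its exact exponent between $R/\sqrt2$ and $R$ is also open.

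## Appendix A: Further discussion on Secs. 3 and 4

### A.1 Monte Carlo error of the margin

**Lemma A.1.** *Let $N$ be as in (6). For each $(x,y)$, with probability at least $1-\beta$, we have $|\hat M_L(x,y)-M_L(x,y)|\le\gamma$ for all $L\in[K]$.*

*Proof.* The variable $\log G_y$ lies in $[0,\log B]$, and $\log^2B\le B$. By Hoeffding's inequality, its sample mean errs by more than $\gamma/2$ with probability at most $2e^{-N\gamma^2/(2B)}\le\beta/2$.

Each $G_k/B$ lies in $[0,1]$ and has mean at least $1/B$. By the multiplicative Chernoff bound, its sample mean has relative error above $\gamma/3$ with probability at most $2e^{-N\gamma^2/(27B)}\le\beta/(2K)$. Since $|\log(1\pm\gamma/3)|\le\gamma/2$, all $K$ sample means are within a factor $e^{\gamma/2}$ of their expectations, except with probability $\beta/2$. Every $\operatorname{top}_L$ is monotone and homogeneous, so it obeys the same bound. Adding the two errors proves the lemma. $\square$

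### A.2 Proof of Lemma 5

By the symmetry $(\mu,\xi)\mapsto(-\mu,-\xi)$, we may assume $\mu\le0$. Let $A=\log\Phi$. Then $-1\le A''\le0$, because $\Phi$ is log-concave and $1+A''$ is the variance of a truncated Gaussian. Since $A'(0)=\sqrt{2/\pi}$, the number $h=A'(\mu)$ satisfies $h^2\ge1/2$ and $h\le1+|\mu|$.

By concavity of $A$ and the hypothesis on $\xi$,

$$\log\mathbb E\,\Phi(\mu+\xi)\le A(\mu)+\log\mathbb Ee^{h\xi}\le A(\mu)+\frac{\lambda h^2}2\le A(\mu)+\lambda h^2-\frac{\lambda^2h^2}2\le A(\mu+\lambda h).$$

The hypothesis also gives $\mathbb E\xi^2\le\lambda$. By Jensen's inequality,

$$\log\mathbb E\,\Phi(\mu+\xi)\ge\mathbb E\,A(\mu+\xi)\ge A(\mu)-\frac\lambda2\ge A(\mu)-\lambda h^2\ge A(\mu-\lambda h).$$

So $\Phi^{-1}(\mathbb E\,\Phi(\mu+\xi))$ is within $\lambda h\le\lambda(1+|\mu|)$ of $\mu$. $\square$

## Appendix B: Other related works

Jeary et al. (2024) and Massena et al. (2025) obtain (2) without noise, from verifiers and from Lipschitz networks. Zargarbashi et al. (2026) reduce the cost of certification through proxy certificates with marginal guarantees. Our concern is different: we derive a size bound under attack from the clean set size.

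Several of our tools are standard. Step 1 of Theorem 2 is the usual analysis of multiplicative weights with an entropic projection (Herbster & Warmuth, 2001; Warmuth & Kuzmin, 2008). The change of measure in Step 2 is the Donsker–Varadhan inequality, and divergence-based smoothing certificates appear in Dvijotham et al. (2020). The margin (5) resembles the contrastive objective of van den Oord et al. (2018), with the worst $L$ labels as negatives.

The configurations in Theorem 7 are the simplex and orthogonal signal sets, and the exponent in part (b) has the form of the erasure exponent of Forney (1968). List decoding beyond the Johnson radius, up to the minimum distance, is known for low-degree binary Reed–Muller codes (Gopalan et al., 2008). Theorem 6 shows an analogous phenomenon for every Gaussian-smoothed score, by a different method.
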